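\documentclass[reqno,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\MISE}{\operatorname{MISE}}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\bf\large A short proof of the characterization of superkernels\\ by the parametric rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small {\sc Abstract.} Chac\'on, Montanero and Nogales showed that a
kernel estimates some density with mean integrated squared error of
exact order $n^{-1}$ precisely when its characteristic function equals
one near the origin. Their proof rests on theorems about the existence
and the limit of the optimal bandwidth. We give a short, self-contained
proof that needs neither, and uses only the bias--variance
decomposition and Parseval's identity. It applies to every square
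integrable kernel. One more inequality identifies the densities for
which the rate is attained.}
\end{quote}

\noindent{\em AMS Subject Class.} (2020): {\em Primary} 62G07.
{\em Secondary} 62G20.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent real random variables with a common
density $f$. Given a bandwidth $h>0$ and a kernel $K$, that is, a real
integrable function with $\int K=1$, put $K_h(x)=K(x/h)/h$. We consider
the estimator
$$f_{n,K,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)$$
and its mean integrated squared error
$$\MISE_f(f_{n,K,h})=E_f\int[f_{n,K,h}(x)-f(x)]^2dx.$$
Our only standing assumption is that $K$ and $f$ belong to $L_2$.

By the work of Watson and Leadbetter (1963), no rate better than
$n^{-1}$ is possible for this error. Davis (1977) linked that rate to
densities whose characteristic function has bounded support; see also
Ibragimov and Khasminskii (1982). Chac\'on, Montanero and Nogales
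(2007), hereafter CMN, settled the corresponding question for kernels.
The rate $n^{-1}$ is reached for some density exactly when $K$ is a
superkernel, meaning, as in Devroye (1992), that its characteristic
function equals one on a neighborhood of zero.

The proof in CMN goes through the optimal bandwidth. For necessity it
quotes three results from Chac\'on, Montanero, Nogales and P\'erez
(2007): the MISE has a minimizer $h_{0n}(f)$; this minimizer tends to
zero if $K$ is not a superkernel; and $\int(K_h*f)^2\to\int f^2$ as
$h\to0$. The second result carries the difficulty. Chac\'on, Monfort
and Tenreiro (2014) develop the parallel theory for distribution
functions, where they locate the zeros of the integrated squared bias,
use its continuity in $h$, and pass to a subsequence of optimal
bandwidths. We know of no other proof of the theorem of CMN.

The purpose of this note is to prove that theorem without any of the
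three results. The idea is to solve the variance formula for the
bandwidth:
$$\frac1h\int K^2=\int(K_h*f)^2+n\times(\text{integrated variance}).$$
Along any bandwidths that give an error of order $n^{-1}$, the first
term on the right tends to $\int f^2$, simply because the bias tends to
zero, and the second term is bounded. This keeps the bandwidths away
from both $0$ and $\infty$, and a change of variable in the bias then
finishes the argument. No minimizer, subsequence or limiting bandwidth
is involved.

\section{Main results}

Write $R(g)=\int g^2$ and $\varphi_g(t)=\int e^{itx}g(x)dx$. Following
CMN, set
$$S_K=\inf\{t\ge0\colon\varphi_K(t)\ne1\},\qquad
D_f=\sup\{t\ge0\colon\varphi_f(t)\ne0\},$$
so that $K$ is a superkernel when $S_K>0$. The best error available
with the kernel $K$ is
$$\Phi(n,f,K)=\inf_{h>0}\MISE_f(f_{n,K,h}).$$
It is said to be of \emph{exact order} $n^{-1}$ if $n\Phi(n,f,K)$
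converges to a limit in $(0,\infty)$.

\begin{teor}\label{t:kernel}
For every kernel $K\in L_2$, these two conditions are equivalent:
\begin{enumerate}
\item[i)] $S_K>0$.
\item[ii)] There is a density $f\in L_2$ for which $\Phi(n,f,K)$ is of
exact order $n^{-1}$.
\end{enumerate}
\end{teor}

\begin{rem}
This is the main result of CMN, their Theorem 2. It is stated there for
kernels that are bounded, continuous at zero and satisfy $R(K)<2K(0)$,
so that the infimum defining $\Phi$ is attained, and under the
hypothesis $S_K=T_K$, where
$$T_K=\inf\{r\ge0\colon\varphi_K(t)\ne1\text{ for a.e. }t\ge r\}.$$
The proof below uses none of these conditions.
\end{rem}

To describe the pairs $(K,f)$ with a parametric rate, CMN combine their
result with the theorem of Davis (1977). Here that description, their
Theorem 4, takes one further inequality.

\begin{teor}\label{t:pair}
For a kernel $K\in L_2$ and a density $f\in L_2$, the error
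$\Phi(n,f,K)$ is of exact order $n^{-1}$ if $S_K>0$ and $D_f<\infty$.
In every other case $n\Phi(n,f,K)\to\infty$.
\end{teor}

The last result is a complement and is not used for the first two. It
evaluates the limit, and obtains the behavior of good bandwidths in the
parametric case as a by-product.

\begin{teor}\label{t:limit}
In the setting of Theorem \ref{t:pair}, suppose that $S_K>0$ and
$D_f<\infty$. Among the bandwidths $h$ with $K_h*f=f$ a.e.\ there is a
largest one, $h_*$, and
$$\lim_{n\to\infty}n\Phi(n,f,K)=\frac{R(K)}{h_*}-R(f).$$
If $n\MISE_f(f_{n,K,h_n})$ tends to this same limit, then $h_n\to h_*$.
When $S_K=T_K$ we have $h_*=S_K/D_f$.
\end{teor}

\begin{rem}
In particular, optimal bandwidths converge to $h_*$ whenever they
exist. For $S_K=T_K$ this convergence is due to Chac\'on, Montanero,
Nogales and P\'erez (2007). The largest zero-bias bandwidth, and a
subsequence argument like the one we use for Theorem \ref{t:limit},
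appear in Lemma 2 of Chac\'on, Monfort and Tenreiro (2014).
\end{rem}

\section{A numerical illustration}

The simulations in CMN use the Fej\'er--de la Vall\'ee-Poussin density
and the trapezoidal kernel,
$$f(x)=\frac{1-\cos x}{\pi x^2},\qquad
K(x)=\frac{\cos x-\cos 2x}{\pi x^2}.$$
Their characteristic functions are $\varphi_f(t)=(1-|t|)_+$ and
$\varphi_K(t)=\min\{1,(2-|t|)_+\}$. Hence $D_f=S_K=T_K=1$,
$R(f)=1/(3\pi)$ and $R(K)=4/(3\pi)$, and Theorem \ref{t:limit} gives
$$n\Phi(n,f,K)\to1/\pi\approx0.318.$$
For comparison, Table 1 of CMN reports average integrated squared
errors for this pair with a bandwidth based on an estimate of $D_f$.
Multiplied by $n$, they are $0.253$, $0.245$ and $0.286$ for $n=100$,
$400$ and $1600$.

\section{Proofs}

We first recall the standard formulas for the error (Watson and
Leadbetter, 1963). The estimator has mean $K_h*f$ and variance
$n^{-1}\{(K_h)^2*f-(K_h*f)^2\}$. Integration gives
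$n\MISE_f(f_{n,K,h})=nB(h)+V(h)$, where
\begin{equation}\label{e:space}
B(h)=R(K_h*f-f)\ge0,\qquad V(h)=\frac{R(K)}h-R(K_h*f)\ge0.
\end{equation}
Put $p=|\varphi_f|^2$. This function is continuous and integrable, with
$0\le p\le1$ and $p(0)=1$. By Parseval's identity and the evenness of
the integrands,
\begin{equation}\label{e:fourier}
\begin{aligned}
\pi B(h)&=\int_0^\infty p(t)\,|1-\varphi_K(th)|^2dt,\\
\pi V(h)&=\int_0^\infty\{1-p(t)\}\,|\varphi_K(th)|^2dt.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:kernel}]
For any density $f\in L_2$, the sequence
$n\Phi(n,f,K)=\inf_h\{nB(h)+V(h)\}$ is nondecreasing, so it has a limit
$L\le\infty$. Completing the square as Watson and Leadbetter do, we
have $p|1-z|^2+(1-p)|z|^2=|z-p|^2+p(1-p)$ for complex $z$. Thus
\eqref{e:fourier} yields
$$L\ge\Phi(1,f,K)\ge\frac1\pi\int_0^\infty p(1-p)>0,$$
since the continuous function $p$ must take values in $(0,1)$.
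Exact order $n^{-1}$ therefore just means $L<\infty$.

\smallskip
$i)\Rightarrow ii)$. Take any density $f\in L_2$ with $D_f<\infty$, for
instance $(1-\cos x)/(\pi x^2)$, and fix $h>0$ with $hD_f\le S_K$. Then
$\varphi_K(th)=1$ for $0\le t<D_f$, while $p(t)=0$ for $t>D_f$. Hence
$B(h)=0$ and $L\le V(h)<\infty$.

\smallskip
$ii)\Rightarrow i)$. Let $L<\infty$, and take any bandwidths $h_n$ with
$nB(h_n)+V(h_n)\to L$. Then $V(h_n)$ is bounded and $B(h_n)\to0$, that
is, $K_{h_n}*f\to f$ in $L_2$. By \eqref{e:space},
\begin{equation}\label{e:key}
\frac{R(K)}{h_n}=R(f)+V(h_n)+o(1).
\end{equation}
As $R(f)>0$ and $V\ge0$, there are constants $a,b$ with
$0<a\le h_n\le b<\infty$ for all $n$. Choose $\delta>0$ such that
$p\ge1/2$ on $[0,\delta]$. Substituting $u=th_n$ in \eqref{e:fourier},
we get
$$\pi B(h_n)\ge\frac1{2h_n}\int_0^{\delta h_n}|1-\varphi_K(u)|^2du
\ge\frac1{2b}\int_0^{\delta a}|1-\varphi_K(u)|^2du.$$
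The left side tends to zero and the right side does not depend on $n$.
So the continuous function $\varphi_K$ equals $1$ on $[0,\delta a]$,
and $S_K>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pair}]
The preceding proof leaves only one thing to show, namely that
$L<\infty$ implies $D_f<\infty$. Keep $h_n$ and $a$ as above. By the
Riemann--Lebesgue lemma, there is $M>0$ such that
$|\varphi_K(u)|\le1/2$ for $u\ge M$. Since $h_n\ge a$,
$$\pi B(h_n)\ge\frac14\int_{M/a}^\infty p(t)\,dt.$$
Letting $n\to\infty$ shows that $p$ vanishes on $[M/a,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Let $H=\{h>0\colon B(h)=0\}$. By \eqref{e:space},
\begin{equation}\label{e:upper}
L\le V(h)=R(K)/h-R(f)\qquad\text{for all }h\in H.
\end{equation}
Take any sequence $(h_n)$ with $nB(h_n)+V(h_n)\to L$. We have seen that
it stays in an interval $[a,b]\subset(0,\infty)$; let $\bar h$ be one
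of its cluster points. Fatou's lemma, applied in \eqref{e:fourier}
along a subsequence tending to $\bar h$, gives $B(\bar h)=0$. Moreover
$\limsup V(h_n)\le L$, so \eqref{e:key} gives
$R(K)/\bar h-R(f)\le L$. Comparing with \eqref{e:upper}, we find that
$\bar h$ is the largest element $h_*$ of $H$ and that
$L=R(K)/h_*-R(f)$. As the cluster point was arbitrary, $h_n\to h_*$.

We already know that $S_K/D_f\in H$. Suppose that $S_K=T_K$ and
$h>S_K/D_f$. Then $T_K/h<D_f$, so $p>0$ on some open interval contained
in $(T_K/h,\infty)$. For almost every $t$ in that interval,
$\varphi_K(th)\ne1$. Hence $B(h)>0$, which proves that $h_*=S_K/D_f$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item {\sc Chac\'on, J. E., Monfort, P. and Tenreiro, C.} (2014).
Fourier methods for smooth distribution function estimation.
{\it Statistics and Probability Letters}, {\bf 84}, 223--230.
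arXiv:1305.2476.

\item {\sc Chac\'on, J. E., Montanero, J. and Nogales, A. G.} (2007).
A note on kernel density estimation at a parametric rate.
{\it Journal of Nonparametric Statistics}, {\bf 19}, 13--21.
Numbering follows arXiv:1111.4542.

\item {\sc Chac\'on, J. E., Montanero, J., Nogales, A. G. and P\'erez,
P.} (2007). On the existence and limit behavior of the optimal
bandwidth for kernel density estimation. {\it Statistica Sinica},
{\bf 17}, 289--300.

\item {\sc Davis, K. B.} (1977). Mean integrated square error
properties of density estimates. {\it Annals of Statistics}, {\bf 5},
530--535.

\item {\sc Devroye, L.} (1992). A note on the usefulness of
superkernels in density estimation. {\it Annals of Statistics},
{\bf 20}, 2037--2056.

\item {\sc Ibragimov, I. A. and Khasminskii, R. Z.} (1982). Estimation
of distribution density belonging to a class of entire functions.
{\it Theory of Probability and its Applications}, {\bf 27}, 551--562.

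\item {\sc Watson, G. S. and Leadbetter, M. R.} (1963). On the
estimation of the probability density, I. {\it Annals of Mathematical
Statistics}, {\bf 34}, 480--491.

\end{list}

\end{document}
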